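# Deconvolution of a Compactly Supported Density under Noise with Unknown Mixing Rate: The Gaussian Exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_t=X_t+\epsilon_t$, where signal and noise are independent stationary sequences and the marginal noise density $g$ is known. We ask whether a compactly supported signal density $f$ can be estimated consistently when both sequences are strongly mixing, with no information on mixing rates or smoothness. The answer depends on $g$. Suppose that the moment generating function of $g$ is entire and has all its zeros in a horizontal strip, as for Gaussian noise. Then for each $1\le p<\infty$ some estimator converges almost surely in $L_p$ whenever $f\in L_p$. For uniform noise, and for $g(x)\propto e^{-|x|^\gamma}$ with any $\gamma\neq2$, no estimator is $L_1$-consistent, even for i.i.d. signals and β-mixing noise. Compact support cannot be dropped in the Gaussian case. Under ρ-mixing, every noise density permits consistent estimation.

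**Keywords**

Additive Noise, Density Estimation, Dependent Errors, Entire Function, Universal Consistency

## 1. Introduction

Measurements carry errors, and successive errors of one instrument need not be independent. We work with the model

$$Y_t=X_t+\epsilon_t,\qquad t\in\mathbb Z, \tag{1}$$

where $(X_t)$ and $(\epsilon_t)$ are strictly stationary and independent of each other. The density $g$ of $\epsilon_t$ is known, and the density $f$ of $X_t$ is to be estimated from $Y_1,\dots,Y_n$.

For independent data, consistency needs no smoothness of $f$: see Devroye [1] for kernels and Geng and Wang [2] for wavelets. Carroll and Hall [3] and Fan [4] showed that Gaussian noise is much harder to remove than Laplace noise. Dependent data are treated by Masry [5], Comte, Dedecker and Taupin [6], Kulik [7] and, under monotonicity, Anevski [8]. These results use quantitative conditions on the dependence, and [6] stresses the role of i.i.d. errors. Without noise, ergodicity alone does not allow consistent density estimation (Adams and Nobel [9]), although a known bound on the variation of $f$ restores it (Nobel, Morvai and Kulkarni [10]).

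Our starting point is Hosseinioun [11], who studies densities on $[0,1]$, with Laplace noise as the example. That paper announces $L_p$-consistency under strong mixing, ρ-mixing and β-mixing, and its arguments use summability of the coefficients. Its mixing conditions are placed on the observations, so they also make sense for dependent errors. This suggests a question that we have not seen asked: *for which noise densities is mixing alone enough for consistency?*

The answer reverses the usual order of difficulty. For compactly supported $f$ and strongly mixing signal and noise, Gaussian noise can be removed and Laplace noise cannot. Among the densities proportional to $e^{-|x|^\gamma}$, only $\gamma=2$ works.

The reason is that slowly mixing noise can withhold a small part of its distribution for a long time. The sample then behaves as if the noise had a law $\nu\le cg$, with $c$ close to 1. This misleads an estimator if $f*\nu=f^\dagger*g$ for a density $f^\dagger$ far from $f$. For Gaussian $g$ and compactly supported $f$, that equation forces $\nu=g$.

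Several ideas are borrowed. Sensitivity to a misspecified error density was studied by Meister [12], and our diagonal construction follows the pattern of [9] [10]. Selecting the first closed hypothesis that fits the data is as in Dembo and Peres [13]. Our compactness argument is of the kind used for metastable convergence by Tao [14]. Moving zeros of Fourier transforms is familiar from phase retrieval [15].

Section 2 defines the estimator and Section 3 states the two main theorems. Section 4 treats the three dependence structures in turn. Section 5 contains the proofs.

## 2. Estimation Procedure

We identify a density with its measure and write $M_\mu(z)=\int e^{zx}\mu(dx)$. The positive result assumes that, for some $b\ge1$,

$$M_g(s)<\infty\ \text{ for all real } s,\qquad M_g(z)\ne0\ \text{ when } |\operatorname{Im}z|>b. \tag{2}$$

This holds for Gaussian densities, for polynomial multiples of them, and for infinitely divisible densities with all exponential moments.

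Fix $1\le p<\infty$. For a signed measure, $\|\cdot\|_1$ is the total variation norm. For $p>1$, $\|\cdot\|_p$ is the $L_p$ norm of its density, or $\infty$ if there is none. These norms are weakly lower semicontinuous. We metrize weak convergence of probability measures by

$$d(P,Q)=\sum_{l\ge1}2^{-l}\Big|\int\zeta_l\,d(P-Q)\Big|,$$

with suitable 1-Lipschitz functions $|\zeta_l|\le1$. Let $P_N$ be the empirical law of $Y_1,\dots,Y_N$.

For rationals $u<v$ and an integer $m\ge1$, let $\mathcal C(u,v,m)$ be the set of probability measures on $[u,v]$ that give mass at least $1/m$ to each of $[u,u+\frac1{2b}]$ and $[v-\frac1{2b},v]$. These sets are weakly compact, and every compactly supported density belongs to one of them.

A *candidate* is a quadruple $H=(u,v,m,h)$, where $h$ is a finite combination of Haar scaling functions with nonnegative rational coefficients. Enumerate the candidates. For $k\ge1$ put

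$$\mathcal B_k(H)=\{\lambda\in\mathcal C(u,v,m):\|\lambda-h\|_p\le1/k\},$$

$$\mathcal K_k(H)=\{\mu*\nu:\ \mu\le c\lambda\text{ for some }\lambda\in\mathcal B_k(H),\ \nu\le cg\},$$

where $\mu$ and $\nu$ are probability measures. Both sets are weakly compact. The constant $c=c(H,k)>1$ is chosen so that, for every compactly supported density $f$,

$$f*g\in\mathcal K_k(H)\ \Longrightarrow\ \|f-h\|_p\le3/k. \tag{3}$$

We prove in Section 5 that (2) makes this choice possible.

Let $(N_j)$ be the universal sequence of Lemma 5.2. We say that $(H,k)$ *passes at stage $j$* if

$$\min_{j\le N\le N_j}d\big(P_N,\mathcal K_k(H)\big)\le j^{-1/2}.$$

Let $h_{j,k}$ be the function $h$ of the first candidate for which $(H,k)$ passes, or $0$ if there is none. Given $n\ge N_1$, take the largest $j$ with $N_j\le n$ and set

$$\hat f_n=h_{j,\hat k},\qquad \hat k=\max\{k\le j:\ \|h_{j,k}-h_{j,l}\|_p\le6/l\ \text{ for all } l\le k\}. \tag{4}$$

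The sequence $(N_j)$ comes from a compactness argument. The procedure therefore establishes existence, and we claim no rate of convergence.

## 3. Consistency Results

The mixing coefficients are recalled in Section 4.

**Theorem 3.1.** *Assume (2) and let $1\le p<\infty$. If $(X_t)$ and $(\epsilon_t)$ in (1) are both strongly mixing and $f\in L_p$ has compact support, then the estimator (4) satisfies*

$$\|\hat f_n-f\|_p\to0\quad\text{almost surely}.$$

Let $\mathcal F_c$ be the class of continuous densities on $\mathbb R$ that vanish outside $[0,1]$. We say that a class $\mathcal F$ is *not estimable* if, for every sequence of estimators, there are an i.i.d. signal with density $f\in\mathcal F$ and an independent stationary β-mixing noise with marginal $g$ such that $\|\hat f_n-f\|_1$ does not tend to $0$ in probability.

**Theorem 3.2.** *The class $\mathcal F_c$ is not estimable in each of the following cases.*

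*a) For some $s,C>0$ and every $x$, the total variation of $u\mapsto e^{su}g(u)$ on $(-\infty,x]$ is at most $Ce^{sx}g(x)$.*

*b) $g$ is log-concave with all exponential moments, and $M_g$ has zeros $a_k\to\infty$ with $\operatorname{Re}a_k=o(|a_k|)$.*

*c) $g(x)\propto e^{-|x|^\gamma}$ with $1<\gamma<\infty$ and $\gamma\ne2$.*

Case a) holds whenever $e^{sx}g(x)$ is nondecreasing. It covers Laplace, logistic, Cauchy and Student noise, and gamma noise with shape at least 1. Case b) covers uniform noise and its convolution with any log-concave density having all exponential moments. The two theorems do not decide every noise density.

## 4. Applications

For a stationary sequence, let $\sigma_{-\infty,0}$ and $\sigma_{m,\infty}$ be the σ-fields generated by its terms with $t\le0$ and $t\ge m$. The sequence is mixing in a given sense if the corresponding coefficient tends to $0$. See Bradley [16] for background.

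### 4.1. Application to the Strong Mixing Dependence

The coefficient $\alpha_m$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma_{-\infty,0}$ and $B\in\sigma_{m,\infty}$.

**Proposition 4.1.** *Let $g(x)\propto e^{-|x|^\gamma}$ with $0<\gamma\le\infty$, where $\gamma=\infty$ means the uniform density on $[-1,1]$. An estimator that is $L_1$-consistent in probability, for all densities on $[0,1]$ and all strongly mixing signals and noises in (1), exists if and only if $\gamma=2$.*

### 4.2. Application to the ρ-Mixing Dependence

The coefficient $\rho_m$ is the maximal correlation between $L^2(\sigma_{-\infty,0})$ and $L^2(\sigma_{m,\infty})$. Here the distinction between noise densities disappears. This is a simple consequence of Ibragimov's doubling argument [17], and we include it for comparison.

**Proposition 4.2.** *Let $g$ be any density, let $1\le p<\infty$, and use (4) with $b=c=1$. If $(Y_t)$ is ρ-mixing and $f\in L_p$ has compact support, then $\|\hat f_n-f\|_p\to0$ almost surely.*

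### 4.3. Application to the β-Mixing Dependence

The coefficient $\beta_m$ is the total variation distance between the joint law on $\sigma_{-\infty,0}\otimes\sigma_{m,\infty}$ and the product law. It satisfies $\alpha_m\le\beta_m$. Already under β-mixing, neither compact support nor the restriction on the zeros in (2) can be omitted from Theorem 3.1.

**Proposition 4.3.** *a) If $g$ is the convolution of a Gaussian density with a uniform density, however narrow, then $\mathcal F_c$ is not estimable.*

*b) If $g$ is standard normal, the class of continuous densities bounded by $2\pi^{-1/2}e^{-x^2}$ is not estimable.*

## 5. Proofs

We use the fact that $\alpha_m$ and $\beta_m$ are subadditive when countably many independent sequences are joined [16].

**Lemma 5.1.** *Let $U$ be a stationary finite-valued sequence with $\alpha_j\le\tau\le1/8$ for some $j$. There is a shift-invariant event $\Omega_U$, of probability at least $1-2\tau$, conditionally on which $U$ is weakly mixing in the ergodic-theoretic sense.*

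**Proof.** Let $\mathcal T$ be the σ-field of events that, up to null sets, belong to both $\sigma(U_t,t\le k)$ and $\sigma(U_t,t\ge k)$ for every $k$. Each $A\in\mathcal T$ satisfies $\mathbb P(A)(1-\mathbb P(A))\le\tau$. Hence $\mathbb P(A)\le1/2$ implies $\mathbb P(A)\le2\tau\le1/4$.

The events of $\mathcal T$ with probability at most $1/2$ are therefore closed under countable unions, and one of them has maximal probability. Its complement $\Omega_U$ is an atom of $\mathcal T$ of probability at least $1-2\tau$. The shift preserves $\mathcal T$, so it fixes this atom.

Every eigenfunction of the shift is $\mathcal T$-measurable. Indeed, shifting a cylinder approximation and multiplying by a power of the eigenvalue gives an equally good approximation. Thus the system restricted to $\Omega_U$ has only constant eigenfunctions, which is equivalent to weak mixing [18]. ∎

The next lemma gives a universal speed at which the empirical law comes near a set of convolutions.

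**Lemma 5.2.** *There is an increasing sequence of integers $N_j\ge j^8$ with the following property. Let signal and noise in (1) be integrable and strongly mixing, and let $c>1$. Almost surely, for all large $j$, there are $N\in[j,N_j]$ and probability measures $\mu\le cf$, $\nu\le cg$ with $d(P_N,\mu*\nu)\le j^{-1/2}$.*

**Proof.** *Step 1: choice of $N_j$.* Partition $\mathbb R$ into the intervals of length $1/j$ that make up $[-j,j)$ and one remaining cell. Consider triples consisting of the laws of two stationary cell-valued sequences $U,V$ and a number $\tau\in[0,1/8]$ that bounds both coefficients $\alpha_j$. Since $\alpha_j$ is a supremum over cylinder events, these triples form a compact set $\mathcal S_j$.

Take $U$ and $V$ independent, with marginals $\pi_U,\pi_V$, and put $c_\tau=1/(1-2\tau)$. For a time interval $I$, let $e$ be the empirical law of $(U_t,V_t)_{t\in I}$, with marginals $e',e''$. Define

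$$\Delta(I)=\|e-e'\otimes e''\|_1+\|(e'-c_\tau\pi_U)_+\|_1+\|(e''-c_\tau\pi_V)_+\|_1,$$

$$\xi^+=\min\{1,\,j\Delta([1,N])\},\qquad \xi^-=\min\{1,\,j\Delta([-j-N,-j-1])\}.$$

Fix a triple and let $N\to\infty$. By the ergodic theorem, the forward and backward empirical laws have the same almost sure limit. Thus $\mathbb E|\xi^+-\xi^-|\to0$.

A product of weakly mixing systems is ergodic [18]. On $\Omega_U\cap\Omega_V$, the limit of $e$ is therefore the product of the two conditional marginals. These are bounded by $c_\tau\pi_U$ and $c_\tau\pi_V$, so $\xi^+\to0$ on an event of probability at least $1-4\tau$. Consequently some $N\ge j$ satisfies

$$\mathbb E\xi^+<4\tau+2^{-j},\qquad \mathbb E|\xi^+-\xi^-|<2^{-j}. \tag{5}$$

For fixed $N$, both expectations are continuous in the triple, so (5) defines an open subset of $\mathcal S_j$. Finitely many of these sets cover $\mathcal S_j$. Choose $N_j$ larger than the corresponding values of $N$, than $j^8$ and than $N_{j-1}$.

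*Step 2: an almost sure bound.* Apply (5) to the cells of $X_t$ and $\epsilon_t$, with $\tau=\tau_j\to0$ the larger of the two coefficients $\alpha_j$. Call the resulting variables $\xi_j^\pm$. Since

$$\int_0^1\sum_j\mathbb P\big(\{\xi_j^+>\theta\}\,\triangle\,\{\xi_j^->\theta\}\big)\,d\theta=\sum_j\mathbb E|\xi_j^+-\xi_j^-|<\infty,$$

some $\theta\in(0,1)$ makes the events $E_j^\pm=\{\xi_j^\pm>\theta\}$ satisfy $\sum_j\mathbb P(E_j^+\triangle E_j^-)<\infty$. Also $\mathbb P(E_j^+)\to0$ by (5).

Suppose that $E_j^+$ occurs infinitely often with probability $q>0$. For every large $l$ there is then $l'$ such that $E^+=\bigcup_{j=l}^{l'}E_j^+$ has probability in $[q/3,2q/3]$. The corresponding union $E^-$ depends only on times before $-l$. Hence

$$q/9\le\mathbb P(E^+)\big(1-\mathbb P(E^+)\big)\le2\tau_l+2\,\mathbb P(E^+\triangle E^-).$$

The right side tends to $0$ as $l\to\infty$, a contradiction. So almost surely $\Delta([1,N])<1/j$ for all large $j$, with $N=N(j)$ from (5).

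*Step 3: return to the real line.* Increase $\min(e',c_\tau\pi_U)$ to a probability vector still bounded by $c_\tau\pi_U$. Spread the mass of each cell proportionally to $f$. This gives a probability measure $\mu\le c_\tau f$. Construct $\nu\le c_\tau g$ in the same way.

The cell probabilities of $\mu\otimes\nu$ are within $2\Delta$ of $e$ in $\ell_1$. By integrability, the unbounded cell has mass $o(1/j)$ under $\mu$ and $\nu$. On a product of bounded cells, $\zeta_l(x+y)$ varies by at most $2/j$. Therefore $d(P_N,\mu*\nu)=O(1/j)$. Since $c_{\tau_j}\to1$, the lemma follows. ∎

We next use Krein's theorem [19, Chapter 6] in the following form. If a nonzero entire function $Q$ is a quotient of bounded analytic functions in each of the half-planes $\pm\operatorname{Re}z>0$, then it has finite exponential type. This type equals $\limsup_{|s|\to\infty}|s|^{-1}\log|Q(s)|$, taken over real $s$.

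**Lemma 5.3.** *Assume (2). Let $\lambda\in\mathcal C(u,v,m)$ and $1<c\le1+\frac1{2m}$. If probability measures $\mu\le c\lambda$ and $\nu\le cg$ satisfy $\mu*\nu=f*g$, then*

$$\|f-\mu\|_p\le C\sqrt{c-1}\,\|\mu\|_p,$$

*where $C$ depends only on $g,b,u,v,m$.*

**Proof.** On the real axis $M_fM_g=M_\mu M_\nu\le cM_\mu M_g$. Thus $M_f\le cM_\mu$ there, and $f$ is carried by $[u,v]$. Consider the meromorphic function

$$R=M_f/M_\mu=M_\nu/M_g.$$

Each pole of $R$ is a common zero of $M_\mu$ and $M_g$.

The positive measure $c\lambda-\mu$ has mass $c-1$. So $\mu$ gives mass at least $1/(2m)$ to both end intervals in the definition of $\mathcal C(u,v,m)$. Let $z=s+i\omega$ with $s>0$ and $|\omega|\le b$. Since $\cos(\omega(x-v))\ge1/2$ on $[v-1/b,v]$,

$$\operatorname{Re}\big(e^{-vz}M_\mu(z)\big)\ge\frac1{4m}e^{-s/(2b)}-e^{-s/b}.$$

This is positive for $s>S=2b\log(4m)$. The same argument applies at the left endpoint. Hence all poles of $R$ lie in the rectangle $|s|\le S$, $|\omega|\le b$.

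Let $\Pi$ be the monic polynomial whose zeros are those of $M_g$ in this rectangle, with multiplicity, and let $r$ be its degree. Then $Q=\Pi R$ is entire and $|Q|\le c|\Pi|$ on $\mathbb R$. In the right half-plane,

$$Q(z)=\frac{\Pi(z)(1+z)^{-r}e^{-vz}M_f(z)}{(1+z)^{-r}e^{-vz}M_\mu(z)}$$

is a quotient of bounded analytic functions. In the left half-plane, use $(1-z)^{-r}e^{-uz}$ instead. By Krein's theorem, $Q$ has exponential type zero. The Phragmén–Lindelöf principle then bounds $Q(z)/(z\pm i)^r$ in the upper and lower half-planes respectively. Thus $Q$ is a polynomial of degree at most $r$.

Write $\nu=wg$, so that $\int(w-1)^2g\le c-1$. The Cauchy–Schwarz inequality gives $|R-1|\le C\sqrt{c-1}$ on $[0,1]$. The function $R-1=(Q-\Pi)/\Pi$ belongs to a fixed finite-dimensional space, so its partial fraction coefficients are $O(\sqrt{c-1})$.

For $\operatorname{Re}z<\operatorname{Re}a$, the function $(a-z)^{-l}$ is the transform of $x^{l-1}e^{-ax}1_{x>0}/(l-1)!$. By uniqueness of Laplace transforms, $f-\mu=T*\mu$, where $T$ is a measure on $[0,\infty)$ with $|T|([0,v-u])\le C\sqrt{c-1}$. Both $f$ and $\mu$ are carried by $[u,v]$, so only this part of $T$ matters. Young's inequality completes the proof. ∎

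**Proof of Theorem 3.1.** We first justify (3). Suppose that $f*g=\mu*\nu$, with $\mu\le c\lambda$, $\nu\le cg$ and $\lambda\in\mathcal B_k(H)$. The positive measure $e=c\lambda-\mu$ has mass $c-1$. For $p>1$ we have $e\le\min(e,ch)+c|\lambda-h|$, so

$$\|e\|_p\le(c\|h\|_\infty)^{1-1/p}(c-1)^{1/p}+c/k.$$

For $p=1$ we simply have $\|e\|_1=c-1$. In both cases $\|\mu-h\|_p\le2/k+o(1)$ as $c\downarrow1$, uniformly in $\lambda$ and $\mu$. Lemma 5.3 now gives (3) for $c$ close enough to 1.

The sequence $(Y_t)$ is strongly mixing, hence ergodic, so $d(P_N,f*g)\to0$ almost surely. Fix $k$. If $\|f-h\|_p>3/k$, then $f*g$ is at positive distance from $\mathcal K_k(H)$, and $(H,k)$ fails at all large stages.

Some candidate has $f\in\mathcal B_k(H)$. By Lemma 5.2 it passes at all large stages, and only finitely many candidates precede it. Therefore, almost surely, for every $k$ we have $\|h_{j,k}-f\|_p\le3/k$ for all large $j$.

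For each fixed $l$ it follows that eventually $\hat k\ge l$. Then $\|\hat f_n-f\|_p\le6/l+3/l$. ∎

We turn to the negative results.

**Lemma 5.4.** *Let $\mathcal F$ be a class of densities, and let $\mathcal F_0\subset\mathcal F$ be either $\mathcal F_c$ or a single density. Let $\mathcal V$ be a real vector space of integrable functions containing $g$. Suppose that for every $f\in\mathcal F_0$, every finite set of densities $q\in\mathcal V$ and every $\eta>0$, there are $f^*\in\mathcal F_0$, $f^\dagger\in\mathcal F$ and, for each such $q$, a function $q^*\in\mathcal V$ with*

$$f^\dagger*q=f^**q^*,\quad \|f^*-f\|_\infty\le\eta,\quad |q^*-q|\le\eta g,\quad \|f^\dagger-f\|_1\ge\tfrac1{10}. \tag{6}$$

*Then $\mathcal F$ is not estimable.*

**Proof.** Suppose that $\hat f_n$ is consistent for all the processes in question. We construct densities $f_j\in\mathcal F_0$, integers $n_j$, independent stationary $\{0,1\}$-valued Markov chains $S^j$, and densities $q_\sigma\in\mathcal V$ for $\sigma\in\{0,1\}^j$. The average of $q_\sigma$ under the law of $(S^1_0,\dots,S^j_0)$ will always be $g$. Start with any $f_0\in\mathcal F_0$, $n_0=1$ and $q_\emptyset=g$.

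At stage $j\ge1$, apply (6) to $f_{j-1}$ and the $q_\sigma$ with $\sigma\in\{0,1\}^{j-1}$, taking $\eta=8^{-j}/n_{j-1}$. Set $f_j=f^*$, $f_j^\dagger=f^\dagger$ and

$$q_{\sigma0}=q_\sigma^*,\qquad q_{\sigma1}=q_\sigma-(2^j-1)(q_\sigma^*-q_\sigma).$$

Both functions integrate to 1, and both differ from $q_\sigma$ by at most $4^{-j}g/n_{j-1}$. By induction they lie between $2g/3$ and $4g/3$. Their average with weights $1-2^{-j}$ and $2^{-j}$ is $q_\sigma$.

Let $\mathcal D_j$ be the model with i.i.d. signal of density $f_j^\dagger$, in which the errors are conditionally independent with densities $q_{(S^1_t,\dots,S^{j-1}_t)}$. This noise is β-mixing and has marginal $g$. We can therefore choose $n_j>n_{j-1}$ such that, under $\mathcal D_j$,

$$\mathbb P\big(\|\hat f_{n_j}-f_j^\dagger\|_1>2^{-j}\big)\le2^{-j}. \tag{7}$$

Let $S^j$ have marginal $\mathbb P(S_t^j=1)=2^{-j}$. At each step it is redrawn from this law with probability $1/n_j$, and otherwise stays unchanged.

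Now put $f=\lim f_j\in\mathcal F_0$. For an infinite word $\sigma$, let $q_\sigma$ be the limit along its prefixes. The final model has i.i.d. signal of density $f$ and conditionally independent errors with densities $q_{S_t}$, where $S_t=(S_t^j)_{j\ge1}$. Its noise has marginal $g$, and

$$\beta_m\le\sum_j2^{1-j}(1-1/n_j)^m\to0.$$

With probability at least $1-2^{1-j}$, the chain $S^j$ vanishes on $[1,n_j]$. On this event, with $\sigma=(S_t^1,\dots,S_t^{j-1})$, the conditional density $f*q_{S_t}$ of $Y_t$ is within $4^{-j}/n_j$ in $L_1$ of

$$f_j*q_{\sigma0}=f_j^\dagger*q_\sigma.$$

The right side is the conditional density in $\mathcal D_j$. So the laws of $(Y_1,\dots,Y_{n_j})$ in the two models are within $2^{1-j}+4^{-j}$ in total variation.

By (7), $\|\hat f_{n_j}-f_j^\dagger\|_1\to0$ in probability in the final model. Since $\liminf\|f_j^\dagger-f\|_1\ge1/10$, this contradicts consistency. ∎

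To obtain (6) we use rational Fourier multipliers. In case a) of Theorem 3.2, let $\mathcal A=\{s+i\omega:\omega\ne0\}$. In cases b) and c), let $\mathcal A$ be the set of zeros of $M_g$. For $a\in\mathcal A$ define

$$r_a(x)=\int_{-\infty}^xe^{a(u-x)}g(u)\,du.$$

In all three cases there is a constant $C_0$ such that

$$|r_a|\le C_0\,g/|\operatorname{Im}a|. \tag{8}$$

In case a), integrate by parts. In cases b) and c), the function $e^{u\operatorname{Re}a}g(u)$ is unimodal, so integration by parts gives (8) to the left of its mode. To the right of the mode, use $M_g(a)=0$ to replace $\int_{-\infty}^x$ by $-\int_x^\infty$.

Since $r_a'+ar_a=g$, we have $M_{r_a}(z)=M_g(z)/(a-z)$ on the imaginary axis. For a rational function $F(z)=F(\infty)+\sum_a\lambda_a/(a-z)$ with simple poles in $\mathcal A$, put

$$F[g]=F(\infty)g+\sum_a\lambda_ar_a.$$

Its transform on the imaginary axis is $FM_g$. Let $\mathcal V$ be the space of functions $F[g]$ with $F$ real on $\mathbb R$.

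**Lemma 5.5.** *In each case of Theorem 3.2, and for every $0<\delta<1$, there are $y_k\to\infty$ and real polynomials $A_k\to A$, $B_k\to B$, all of the same degree $2K$ and equal to 1 at 0, such that:*

*(i) $A$ and $B$ are positive on $\mathbb R$, the zeros of $A$ are simple, and $|A(i)|<\delta|B(i)|$;*

*(ii) $W_k(z)=B_k(z/y_k)/A_k(z/y_k)-1$ has its poles in $\mathcal A$, and $|W_k[g]|\le\delta g$ for large $k$.*

By (i), for large $k$ the poles of $W_k$ are simple, their imaginary parts have exact order $y_k$, and their coefficients are $O(y_k)$.

**Proof.** *Cases a) and b).* Choose $a_k\in\mathcal A$ with $y_k=|a_k|\to\infty$ and $b_k=a_k/y_k\to i$. For small $\theta>0$ set

$$A_k(z)=(1-z/b_k)(1-z/\bar b_k),\qquad B_k=(1-\theta)A_k+\theta.$$

Then $A=1+z^2$ and $B=1+(1-\theta)z^2$, which gives (i). Partial fractions and (8) give $|W_k[g]|\le\theta(1+C_0+o(1))g$, and (ii) follows.

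*Case c), Step 1: the zeros.* Let $\kappa=\gamma/(\gamma-1)\ne2$. Up to a constant and a power of $y$, $M_g(yz)$ equals $\int\exp\{y^\kappa(zu-|u|^\gamma)\}\,du$. At $z=1$ the exponent has a unique, nondegenerate maximum, near which it is analytic. The saddle point method gives, in a complex disc about 1,

$$\Phi_y(z):=y^{-\kappa}\log|M_g(yz)|\to c_\gamma\operatorname{Re}z^\kappa,\qquad c_\gamma=(\gamma-1)\gamma^{-\kappa}.$$

Since $|M_g(z)|\le M_g(\operatorname{Re}z)$, the functions $\Phi_y$ are locally bounded above and $\limsup\Phi_y(z)\le c_\gamma|\operatorname{Re}z|^\kappa$.

Let $\Omega=\{1/2<|z|<2,\ \theta_0<\arg z<\pi-\theta_0\}$, with $\theta_0<1/\kappa$ so small that $\Omega$ meets the disc. Choose $y_k\to\infty$ such that the zero sets of $M_g(y_kz)$ in $\bar\Omega$ converge in the Hausdorff sense to a set $Z$, possibly empty. We claim that $Z$ is infinite.

Otherwise $\Omega\setminus Z$ is connected. By Harnack's principle, a subsequence of $\Phi_{y_k}$ converges there to a harmonic function, which must be $c_\gamma\operatorname{Re}z^\kappa$. Symmetry under $z\mapsto-\bar z$ gives $\cos\kappa\vartheta=\cos\kappa(\pi-\vartheta)$ identically. So $\kappa$ is an even integer, and $\kappa\ge4$. But then $\operatorname{Re}z^\kappa>|\operatorname{Re}z|^\kappa$ near $e^{2\pi i/\kappa}\in\Omega$, a contradiction.

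*Step 2: the functions $r_a$.* Put $\ell(x)=|x|^\gamma$. Let $a=s+i\omega\in\mathcal A$ vary with $y=y_k$ so that $a/y$ converges to a point of $Z$. We show that

$$\sup_x\Big|\frac{r_a(x)}{g(x)}-\frac1{a-\ell'(x)}\Big|=o(1/y). \tag{9}$$

Write $w=1/(a-\ell')$ and suppose that $\ell'(x)\le s$. Integration by parts bounds the difference in (9) by

$$\int_{-\infty}^x\exp\Big(-\int_u^x(s-\ell')\Big)\,|dw(u)|,\qquad |dw|=\frac1\omega\,d\arctan\frac{\ell'-s}{\omega}.$$

The total mass of $|dw|$ is $\pi/\omega$. Its mass on intervals of length 1 is uniformly $o(1/y)$. This follows from $\ell'(u)/y=\ell'(uy^{-1/(\gamma-1)})$ and uniform continuity of the arctangent term in the rescaled variable.

Let $u_0$ be the smaller of $x$ and the solution of $\ell'=s-\sqrt y$. The intervals $[u_0,x]$, $[u_0-1,u_0]$ and $(-\infty,u_0-1]$ contribute at most $\sqrt y/\omega^2$, $o(1/y)$ and $\pi e^{-\sqrt y}/\omega$ respectively. If $\ell'(x)>s$, apply the same argument to the integral over $[x,\infty)$. This proves (9), which also holds for $\bar a$ by conjugation.

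*Step 3: the multiplier.* Choose distinct points $b^1,\dots,b^K\in Z\setminus\{i\}$, and $b_k^l\to b^l$ with $y_kb_k^l\in\mathcal A$. With $\theta=\delta/5$, set

$$\Theta_k(z)=\prod_l\frac{1-z/b_k^l}{1-z/\bar b_k^l},\qquad A_k(z)=\prod_l(1-z/b_k^l)(1-z/\bar b_k^l),$$

$$B_k=A_k\big(1+\theta(\Theta_k+\Theta_k^{-1}-2)\big).$$

Then $B_k$ is a real polynomial. On $\mathbb R\cup\{\infty\}$ we have $|\Theta_k|=1$, so $-4\theta\le W_k\le0$ there. This gives the degree and positivity of $B$.

Since $Z$ is a compact subset of the upper half-plane, $\lim_k|\Theta_k(i)|$ decays geometrically in $K$. Hence (i) holds for large $K$. Finally, (9) shows that $W_k[g]/g-W_k(\ell')\to0$ uniformly, which gives (ii). ∎

**Proof of Theorem 3.2.** We verify (6) with $\mathcal F=\mathcal F_0=\mathcal F_c$. Fix $f$ and the finite set of densities $q$. Apply Lemma 5.5 with a small $\delta$.

*The noise.* For $q=F[g]$, let $q^*=(F(1+W_k))[g]$. This is defined for large $k$, because the poles of $W_k$ tend to infinity. If $a$ is a pole of $F$ and $W_k=W_k(\infty)+\sum_{a'}\lambda_{a'}/(a'-z)$, then

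$$\frac{W_k(z)}{a-z}=\frac{W_k(a)}{a-z}+\sum_{a'}\frac{\lambda_{a'}}{a-a'}\cdot\frac1{a'-z}.$$

Here $W_k(a)\to0$, $\lambda_{a'}/(a-a')=O(1)$ and $|r_{a'}|\le O(1/y_k)\,g$. Therefore

$$|q^*-q|\le\big(|F(\infty)|\delta+o(1)\big)g. \tag{10}$$

*The signal.* Let $D=-y_k^{-1}\,d/dx$. For a polynomial $P$ and an integer $L$, obtain $P^{[L]}$ by multiplying the coefficient of $z^l$ by $L(L-1)\cdots(L-l+1)/L^l$. Then, for $x>0$,

$$P(D)x^L=x^LP^{[L]}\big(-L/(y_kx)\big),$$

and a similar formula holds for $(1-x)^L$. Positivity on $\mathbb R$ is an open condition among polynomials of exact degree $2K$. So we can fix $L>2K$ such that $A_k^{[L]}$ and $B_k^{[L]}$ are positive on $\mathbb R$ for all large $k$.

Choose $f_1\in\mathcal F_c$ with $\|f_1-f\|_\infty\le\delta$ that is smooth and positive on $(0,1)$, proportional to $x^L$ near 0, and proportional to $(1-x)^L$ near 1. Choose a smooth $\chi$ with compact support in $(0,1)$, $0\le\chi\le f_1/2$ and $\int\chi\ge1/3$. Put

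$$\psi(x)=f_1(x)+\chi(x)\operatorname{Re}\big(e^{-iy_kx}/B(i)\big).$$

Uniformly in $x$, as $k\to\infty$,

$$A_k(D)\psi=f_1+\chi\operatorname{Re}\big(e^{-iy_kx}A(i)/B(i)\big)+o(1),$$

$$B_k(D)\psi=f_1+\chi\cos(y_kx)+o(1).$$

Both functions are continuous and vanish outside $[0,1]$. They are nonnegative near the endpoints by the choice of $L$. On the remaining compact interval their main terms are at least $f_1/2$, so they are positive there for large $k$. Both have integral $\int\psi\to1$. Dividing by this integral gives densities $f^*$ and $f^\dagger$, respectively, in $\mathcal F_c$.

By construction $M_{f^\dagger}=(1+W_k)M_{f^*}$ and $M_{q^*}=(1+W_k)M_q$ on the imaginary axis. Hence $f^\dagger*q=f^**q^*$. Moreover

$$\|f^*-f\|_\infty\le\delta(2+\|f\|_\infty)+o(1),\qquad \|f^\dagger-f\|_1\ge\frac2{3\pi}-\delta-o(1).$$

Together with (10), this gives (6) for small $\delta$ and then large $k$. Lemma 5.4 completes the proof. ∎

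**Proof of Proposition 4.1.** Theorem 3.1 covers $\gamma=2$. Cases b) and c) of Theorem 3.2 cover $\gamma=\infty$ and the other $\gamma>1$. For $\gamma\le1$, put $G(u)=e^{2u}g(u)$. Since $|x|^\gamma-|u|^\gamma\le1+|x-u|$, we have for $u\le x$

$$|G'(u)|\le(2+|u|^{\gamma-1})\,e^{1-(x-u)}\,G(x).$$

Integrating over $u\le x$ gives case a). ∎

**Proof of Proposition 4.2.** With $c=1$ we have $\mathcal K_k(H)=\{\lambda*g:\lambda\in\mathcal B_k(H)\}$. If $\lambda*g=f*g$, the entire functions $M_\lambda$ and $M_f$ agree on the imaginary axis near 0. So $\lambda=f$, and (3) holds.

Let $s_n$ be the supremum of the standard deviation of $\sum_{t=1}^{n'}\zeta(Y_t)$ over $n'\le n$ and $|\zeta|\le1$. Choose $m$ with $\rho_m\le1/4$. Splitting a sum into two blocks separated by $m$ terms gives $s_{2n}\le\sqrt{5/2}\,s_n+m$. Hence $s_n=O(n^{3/4})$ and $\mathbb E\,d(P_{j^8},f*g)=O(j^{-2})$.

By the Borel–Cantelli lemma, almost surely $d(P_{j^8},f*g)\le j^{-1/2}$ for all large $j$. This replaces Lemma 5.2 in the proof of Theorem 3.1. The rest is unchanged, since ρ-mixing implies ergodicity. ∎

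**Proof of Proposition 4.3.** In a), $g$ is log-concave and $M_g$ has infinitely many purely imaginary zeros. So case b) of Theorem 3.2 applies.

For b), let $\mathcal F_0$ consist of $f(x)=\pi^{-1/2}e^{-x^2}$. Let $\mathcal V$ consist of the products of $g$ with real trigonometric polynomials of arbitrary frequencies. Take $f^*=f$ and $f^\dagger(x)=f(x)(1+\sin2Tx)$. Then

$$M_{f^\dagger}(z)=(1+e^{-T^2}\sin Tz)\,M_f(z),$$

and $\|f^\dagger-f\|_1\to2/\pi$ as $T\to\infty$. Define $q^*$ by applying the same multiplier to $M_q$.

The multiplier $e^{-T^2\pm iTz}$ sends $g(x)e^{i\omega x}$ to $e^{-T^2/2\pm\omega T}g(x)e^{i(\omega\pm T)x}$. Hence $q^*\in\mathcal V$ and $\|(q^*-q)/g\|_\infty\to0$. Thus (6) holds for large $T$, and Lemma 5.4 applies. ∎
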